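# How many observations must be moved to break the Bahadur–Kiefer theorem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m=o(n)$ out of $n$ independent uniform observations may be moved, with full knowledge of the sample. We determine, almost surely and with the exact constant, the smallest supremum norm of the Bahadur–Kiefer process that can be produced. It is related to the smallest attainable norm of the empirical process as in Kiefer's theorem, with $\log n$ replaced by a factor that changes form at $m=n^{1/4}$ and at $m=n^{1/2}$. We also find the number of moves needed to drive Kiefer's ratio from 1 to a fixed level $\theta$. This number is obtained up to a factor $1+o(1)$ for $\theta>1$ and for $0<\theta<2^{-1/2}$, and up to a factor $n^{o(1)}$ for $2^{-1/2}\le\theta<1$.

*AMS subject classifications.* 62G30, 60F15, 62G35.
*Key words and phrases.* Bahadur–Kiefer process, breakdown, strong law, truncated variation.

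Consider independent random variables $U_1,U_2,\dots$, uniformly distributed on $(0,1)$. By a *sample* we mean any vector $V\in(0,1]^n$ with distinct coordinates. Write $F^V$ for its empirical distribution function and $Q^V(t)=\inf\{s:F^V(s)\ge t\}$, $Q^V(0)=0$, for its quantile function. With $I$ the identity and $\|\cdot\|$ the supremum norm, the empirical process, the Bahadur–Kiefer process and Kiefer's ratio of $V$ are

$$\alpha^V=n^{1/2}(F^V-I),\qquad R^V=n^{1/2}(F^V+Q^V-2I),\qquad T(V)=\frac{n^{1/4}\|R^V\|}{(\|\alpha^V\|\log n)^{1/2}}.$$

For $V=(U_1,\dots,U_n)$ we write $\alpha_n$ for $\alpha^V$. The study of $R^V$ began with Bahadur (1966), and its central result is

$$\lim_{n\to\infty}T(U_1,\dots,U_n)=1\quad\text{a.s.}\tag{1}$$

Convergence in probability is due to Kiefer (1970), the almost sure upper bound to Shorack (1982) and the almost sure lower bound to Deheuvels and Mason (1990). A recent multivariate extension is given in Ahidar-Coutrix (2026).

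Einmahl (1996) obtained the lower bound by conditioning on a coarse grid and examining many disjoint intervals. The conditional probability of failure in his display (16) is exponentially small in a power of $n$, far smaller than the Borel–Cantelli lemma requires. The reason is that the lower bound has polynomially many witnesses. This suggests asking how many observations have to be moved to destroy all of them.

This note answers that question. Let $d(V)=\#\{i\le n:V_i\ne U_i\}$, and set

$$A_n(m)=\inf_{d(V)\le m}\|\alpha^V\|,\qquad B_n(m)=\inf_{d(V)\le m}\|R^V\|,$$

$$L_n(m)=\begin{cases}\log n,&0\le m\le n^{1/4},\\ \log(n^{3/2}/m^2),&n^{1/4}\le m\le n^{1/2},\\ \log(n/m),&n^{1/2}\le m<n.\end{cases}$$

We prove that, *with probability one, for every sequence of nonnegative integers $m=m_n=o(n)$,*

$$\lim_{n\to\infty}\frac{n^{1/4}B_n(m)}{\bigl(A_n(m)L_n(m)\bigr)^{1/2}}=1.\tag{2}$$

*If in addition $m\ge n^{1/2}\log n$, then*

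$$A_n(m)\sim\frac{n^{1/2}}{4m},\qquad B_n(m)\sim\frac12\Bigl(\frac{\log(n/m)}{m}\Bigr)^{1/2}.\tag{3}$$

The case $m=0$ of (2) is (1).

One may also attack the ratio itself. Let $M_n(\theta)$ be the least value of $d(V)$ for which $T(V)\ge\theta$, if $\theta>1$, or for which $T(V)\le\theta$, if $0<\theta<1$. With TV denoting total variation, define the $K$-functional

$$K(\lambda,\alpha)=\inf\bigl\{\tfrac12\mathrm{TV}(g)+\lambda\|\alpha+g\|:\ g(0)=g(1)=0\bigr\}.$$

Then, *for each fixed $\theta$, almost surely as $n\to\infty$,*

$$M_n(\theta)\sim(\theta-1)\,n^{1/4}(\|\alpha_n\|\log n)^{1/2}\qquad\text{if }\theta>1,\tag{4}$$

$$M_n(\theta)=n^{3/4-\theta^2/2+o(1)}\qquad\text{if }2^{-1/2}\le\theta<1,\tag{5}$$

$$M_n(\theta)\sim n^{1/2}K\Bigl(\frac1{2\theta^2}-1,\ \alpha_n\Bigr)\qquad\text{if }0<\theta<2^{-1/2}.\tag{6}$$

Since $\|g\|\le\frac12\mathrm{TV}(g)$ in the definition of $K$, we have

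$$\min(1,\lambda)\|\alpha\|\le K(\lambda,\alpha)\le\lambda\|\alpha\|.\tag{7}$$

Thus (6) is explicit for $\frac12\le\theta<2^{-1/2}$. In particular, $M_n(\frac12)\sim n^{1/2}\|\alpha_n\|$: *the fraction of the sample that must be moved to halve Kiefer's ratio is asymptotically the Kolmogorov–Smirnov distance.* Also, $K(\lambda,\cdot)$ is Lipschitz, so throughout the range of (6) the limit law of $n^{-1/2}M_n(\theta)$ is obtained by replacing $\alpha_n$ with a Brownian bridge.

Counting replaced observations is the approach to breakdown of Donoho and Huber (1983); see also Ke and Avella Medina (2026). The reduction of the Kolmogorov–Smirnov distance by deleting points was studied by Bilyk and Steinerberger (2025). Smirnov and Vershynin (2025) showed that $O(m)$ moves on average reduce it to order $1/m$, and that this order is sharp. The first half of (3) supplies the constant. It is the counterpart of the law of large numbers for truncated variation of Łochowski and Miłoś (2013), whose "laziest" approximating path we use. We know of no earlier results on $B_n(m)$ for $m>0$ or on $M_n(\theta)$.

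Informally, the exponents arise as follows. Where $n|F^V-I|$ is about $a$, the process $n^{1/2}R^V$ is a centered count in a window of length $a/n$. About $na^{-1-\mu}$ disjoint windows have a centered count above $(2\mu a\log a)^{1/2}$, and each takes about $a^{1/2}$ moves to repair. Changing $a$ itself by a constant factor takes about $n/a$ moves. The two costs meet at $\mu=\frac12$.

The difficulty in the lower bounds is that the moves also change the lengths of the windows. We therefore need Einmahl's argument for all lengths and positions at once. Only the upper-bound half of (1) is assumed below.

It is convenient to work on $[0,n]$. Put

$$N^V(x)=nF^V(x/n),\quad q^V(x)=nQ^V(x/n),\quad S^V=N^V-I,\quad r^V=S^V+q^V-I,$$

and drop the superscript for the original sample. Then $T(V)^2=\|r^V\|^2/(\|S^V\|\log n)$. For $s\ge0$ let

$$W(s)=\tfrac12\inf\{\mathrm{TV}(g):\ g(0)=g(n)=0,\ \|S+g\|\le s\}.$$

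We need five facts.

**FACT 1** (Poissonization). Let $P^*$ be a probability measure under which $N$ is a Poisson process of rate 1. Conditioning on $N(n)=n$ shows that $P(\cdot)\le3n^{1/2}P^*(\cdot)$ for events determined by $N$.

**FACT 2** (Standard). Let $\Pi+\tau$ be Poisson with mean $\tau$. Then, for $z>0$,

$$P(|\Pi|\ge z)\le2\exp\bigl(-z^2/(2\tau+2z)\bigr).$$

If $z/\tau^{1/2}\to\infty$ and $z/\tau\to0$, then both $P(\Pi>z)$ and $P(\Pi<-z)$ equal $\exp(-(1+o(1))z^2/(2\tau))$.

**FACT 3** [Dvoretzky, Kiefer and Wolfowitz (1956)]. We have $P(\|\alpha_n\|>z)\le Ce^{-2z^2}$. Hence almost surely $\|S\|\le(n\log n)^{1/2}$ for large $n$.

**FACT 4** (Easy). For every sample, $\mathrm{TV}(S^V-S)\le2d(V)$, and every increment of $S^V-S$ is at most $d(V)$ in absolute value. Since $0\le N^V(q^V(x))-x<1$,

$$|r^V(x)-S^V(x)+S^V(q^V(x))|\le1,\qquad|x-q^V(x)|\le|S^V(q^V(x))|+1.\tag{8}$$

**FACT 5** (Easy). We have $W(\|S^V\|)\le d(V)$. The function $W$ is convex and nonincreasing, with $W(\|S\|)=0$ and $W(s)\ge\|S\|-s$. Consequently,

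$$W(s)-W(t)\ge t-s,\qquad0\le s\le t\le\|S\|.\tag{9}$$

From now on, $a=a_n$ is a sequence of integers with $a\to\infty$ and $a\le n^{1/2}\log n$. Call an event depending on $n$ and $a$ *negligible* if its $P^*$-probability is at most $n^{-4}$ whenever $a$ exceeds some constant. By Fact 1 and the Borel–Cantelli lemma, almost surely, for large $n$, it occurs for no such $a$.

Statements (10)–(17) below hold in the corresponding sense: almost surely, for all sequences $a$ simultaneously, and for large $n$. In particular, $a$ may depend on the sample. The fixed parameters can always be chosen rational, so a single null set suffices.

For $\ell\ge1$, the *$\ell$-cells* are the intervals $(jn2^{-i},(j+1)n2^{-i}]$, $0\le j<2^i$, where $i\ge0$ is the least integer with $n2^{-i}\le\ell$. These partitions are nested. Lebesgue measure is denoted by $|\cdot|$.

We first remove the rare irregular parts of $S$. *For $0<\eta<1$ there is a union $H$ of $2a^2$-cells, empty if $a>n^{1/6}$, such that $\bar S(x)=\int_{(0,x]\setminus H}dS$ satisfies*

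$$\mathrm{TV}(S-\bar S)\le na^{-3},\qquad|\bar S(y)-\bar S(x)|\le a^\eta(1+|y-x|)^{1/2}\ \text{ for }|y-x|\le a^2.\tag{10}$$

**PROOF OF (10).** Call a $2a^2$-cell $J$ irregular if $|S(y)-S(x)|>\frac12a^\eta(1+|y-x|)^{1/2}$ for some $x,y$ in its closure. Let $H$ be the union of the irregular cells. The second inequality holds because an interval of length $a^2$ meets at most two cells.

Since $N$ is monotone, irregularity implies the same inequality, with $\frac14$ in place of $\frac12$, for one of $O(a^4)$ pairs of endpoints of 1-cells. By Fact 2, its $P^*$-probability is at most $\exp(-a^{\eta/2})$. So $\{H\ne\emptyset\}$ is negligible when $a>n^{1/6}$.

For $a\le n^{1/6}$, let $\xi_J=|J|+N(J)$ if $J$ is irregular, and $\xi_J=0$ otherwise. Then $\mathrm{TV}(S-\bar S)=\sum\xi_J$. Under $P^*$ the $\xi_J$ are independent, and the Cauchy–Schwarz inequality gives $E^*\exp(\xi_J/a^2)\le1+a^{-6}$. Hence

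$$P^*\Bigl(\sum\xi_J>na^{-3}\Bigr)\le\exp(-na^{-5}+na^{-6})\le\exp(-n^{1/6}/2).\qquad\square$$

Next we show that

$$W(a)\sim\frac n{4a}\qquad\text{if }a\le n^{1/2}/\log n.\tag{11}$$

By monotonicity, this implies

$$W(s)\le n^{1/2}\log n\quad\Longrightarrow\quad s\ge n^{1/2}/(5\log n).\tag{12}$$

In particular, $\|S\|=n^{1/2+o(1)}$.

**PROOF OF (11).** Let $Z$ start at 0, decrease at unit speed except when it is at $-a$, and jump to $\min(Z+1,a)$ at each point of $N$. Then $Z=S+G$ with $G=G^+-G^-$, where $G^+$ is the time spent at $-a$ and $G^-$ is the accumulated overshoot at $a$. Put $\Gamma=G^+(n)+G^-(n)=\mathrm{TV}(G)$.

If $\|S+g\|\le a$, then $g\ge G$ wherever $Z=-a$, and $g\le G$ wherever $Z=a$. Each maximal upward run of $G$ ends with $Z=-a$ (take left limits), and each maximal downward run ends with $Z=a$. Evaluating $g$ at these times and at 0 gives $\mathrm{TV}(g)\ge\Gamma$ if $g(0)=0$. On the other hand, $G$ becomes admissible in the definition of $W(a)$ when its value at $n$ is changed to 0. Thus $\Gamma\le2W(a)\le\Gamma+a$.

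Adding up the changes of $Z^2$ yields

$$Z(n)^2=2X+n-2a\Gamma-\sum(\Delta G^-)^2,\qquad X=\int_0^nZ(x-)\,dS(x),$$

where $0\le\sum(\Delta G^-)^2\le\Gamma$. The exponential martingale of the Poisson process gives $E^*e^{tX}\le\exp(t^2a^2n)$ for $|t|\le1/a$. For fixed $0<\varepsilon<1$, therefore,

$$P^*(|X|>\varepsilon n)\le2\exp\bigl(-\varepsilon^2n/(4a^2)\bigr),$$

and this event is negligible. Since $a^2=o(n)$, we obtain $\Gamma\sim n/(2a)$ and (11). $\square$

The main step is that a small Bahadur–Kiefer process keeps the empirical process small on most of the interval. *Let $0<\nu<\mu<1$. Every sample with $\|r^V\|^2\le2\nu a\log a$ satisfies*

$$\bigl|\{x:|S^V(x)|>a\}\bigr|\le d(V)\,a^{1/2+\mu}+n/a.\tag{13}$$

**PROOF OF (13).** Fix $\nu<\nu'<\mu'<\mu$. Put $z=(2\nu'a\log a)^{1/2}$ and $\eta=(1-\mu')/7$. We use the $a^{1+\mu'}$-cells, and denote their length by $\ell$.

A *pair* $(u,w)$ consists of the left endpoint $u$ of a cell and an integer $w\in[0,n-\ell/2]$ with $|u-w|\ge a-a^{1-\eta}$. Call it *flat* if

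$$D(s)=S(u+s)-S(w+s),\qquad0\le s\le\ell/2,$$

satisfies $\sup D-\inf D\le2z$. This event depends only on the points of $N$ in the *support* $(u,u+\ell/2]\cup(w,w+\ell/2]$. We claim that, uniformly over pairs,

$$P^*\bigl((u,w)\text{ is flat}\bigr)\le\exp(-a^c),\qquad c=(\mu'-\nu')/2.$$

Let $s_i=4ai$ for $0\le i<p=\lfloor\ell/(8a)\rfloor$. If $|u-w|\le2a$, the variables $D(s_i)$ are independent. By Fact 2, each exceeds $z$ with probability at least $a^{-\nu'-o(1)}$, and the same holds for $-D(s_i)$. For a flat pair, one of these two kinds of exceedance never occurs.

If $|u-w|>2a$, then $D(s_i+2a)-D(s_i)$ is the difference of two independent centered Poisson variables of variance $2a$. It exceeds $2z$ with probability at least $(a^{-\nu'/2-o(1)})^2$. The two intervals used for an index $i$ meet those of at most two other indices, so at least $p/3$ of these differences are independent.

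In both cases the probability of flatness is at most $2\exp(-\frac13p\,a^{-\nu'-o(1)})$, which proves the claim.

Let $k=\lceil na^{-3}\rceil$. A *chain* is a family of $k$ flat pairs, increasing in both coordinates, with disjoint supports. The $P^*$-probability that a chain exists is at most

$$\binom nk^2e^{-ka^c}\le(ea^3)^{2k}e^{-ka^c}\le\exp(-n^{c/3}/2).$$

So we may assume that there is none. The rest of the proof is deterministic.

Take $V$ as in the statement and put $g=S^V-S$. Let $\sigma$ be the sum of the variation measures of $g$ and $S-\bar S$; its mass is at most $2d(V)+na^{-3}$. For a cell $J=(u,u+\ell]$, put $J'=(q^V(u),q^V(u+\ell)]$. Call $J$ *quiet* if $\sigma(J)+\sigma(J')\le a^{1/2}$. The intervals $J'$ are disjoint, so at most $(4d(V)+2na^{-3})a^{-1/2}$ cells are not quiet.

Suppose that $J$ is quiet and contains a point where $|S^V|>a$. By (10), the oscillation of $I-q^V=S^V-r^V$ on $[u,u+\ell]$ is at most

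$$a^\eta(1+\ell)^{1/2}+a^{1/2}+2\|r^V\|=o(a^{1-2\eta}).$$

With $w=\lceil q^V(u)\rceil$, it follows that $|q^V(u+s)-w-s|\le a^{1-2\eta}$ for $0\le s\le\ell$. Hence $[w,w+\ell/2]$ lies in the closure of $J'$, and

$$|u-w|\ge a-\|r^V\|-a^{1-2\eta}\ge a-a^{1-\eta}.$$

By (10) and quietness, $S(q^V(u+s))-S(w+s)=O(a^{1/2})$ for $0\le s\le\ell/2$. Now (8) gives, uniformly in these $s$,

$$r^V(u+s)=D(s)+g(u)-g(q^V(u))+O(a^{1/2}).$$

Since $\nu<\nu'$, the pair $(u,w)$ is flat.

The pairs obtained in this way increase in both coordinates. Their intervals $(u,u+\ell/2]$ are disjoint, and so are their intervals $(w,w+\ell/2]$. Each support therefore meets at most four others. As there is no chain, there are at most $5(k-1)\le5na^{-3}$ such pairs. The left side of (13) is thus at most $\ell\,(4d(V)a^{-1/2}+7na^{-3})$, which suffices. $\square$

We now turn a bound such as (13) into a lower bound on the number of moves. *Let $0<\delta<1$, $\eta=\delta/6$ and $\rho=2a^{1-\eta}$. Every sample with $|\{|S^V|>a\}|\le na^{-\delta}$ satisfies*

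$$d(V)\ge W(a+\rho)-na^{-1-\eta}\tag{14}$$

*and, if $a=n^{1/2+o(1)}$, also*

$$d(V)\ge W(a+\rho)+\|S^V\|-a-\rho.\tag{15}$$

**PROOF OF (14) AND (15).** Use the $a^{2-4\eta}$-cells, and let $p$ be their number. By (10), $\bar S$ oscillates by at most $\rho$ on the closure of two adjacent cells. Call a cell *full* if $|S^V|>a$ throughout it. There are at most $2na^{-2-2\eta}$ full cells.

Put $x_0=0$ and choose $x_j$ in the $j$th cell, with $x_p=n$, so that $|S^V(x_j)|\le a$ unless the cell is full. Let $y_j$ be the point of $[-a,a]$ nearest to $S^V(x_j)$. Define $f=y_j+\bar S-\bar S(x_j)$ on $[x_j,x_{j+1})$, and $f(n)=0$. Then $f(0)=0$ and $\|f\|\le a+\rho$.

Write $\Delta_j$ for an increment from $x_j$ to $x_{j+1}$. We have $y_{j+1}-y_j=\tau_j\Delta_jS^V$ with $0\le\tau_j\le1$, and we can take $\tau_j=1$ unless one of the two points lies in a full cell. The step function $f-\bar S$ has jumps

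$$\tau_j\Delta_j(S^V-\bar S)-(1-\tau_j)\Delta_j\bar S.$$

Therefore

$$2W(a+\rho)\le\mathrm{TV}(f-S)\le2d(V)+2na^{-3}+4\rho\,na^{-2-2\eta},$$

which gives (14).

If $a=n^{1/2+o(1)}$, there are no full cells and $\bar S=S$. With $g=S^V-S$, we then have $2W(a+\rho)\le\sum|\Delta_jg|$. For $x\in[x_j,x_{j+1}]$, both $S(x)+g(x_j)$ and $S(x)+g(x_{j+1})$ lie in $[-a-\rho,a+\rho]$. Inserting $x$ into the partition thus increases $\sum|\Delta_jg|$ by at least $2(|S^V(x)|-a-\rho)$. The new sum is at most $2d(V)$, and (15) follows. $\square$

The matching constructions are as follows. *Let $0<\mu<\nu<1$. There is a sample with $\|r^V\|^2\le2\nu a\log a$ such that*

$$d(V)\le W(a)+na^{-1/2-\mu},\qquad\|S^V\|\le a+o(a).\tag{16}$$

*If $\frac12<\nu<1$, $\lambda>0$, $a=n^{1/2+o(1)}$ and $a\le\|S\|+1$, there is also a sample with $\|r^V\|^2\le2\nu a\log a$ such that*

$$d(V)\le W(a)+\lambda a+o(a),\qquad\|S^V\|=(1+\lambda)a+o(a).\tag{17}$$

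**PROOF OF (16).** Fix $\mu<\nu'<\nu$ and put $z=(2\nu'a\log a)^{1/2}$. Take $\eta>0$ with $\mu+9\eta<\nu'/(1+\eta)$. We use *small cells*, *blocks* and *large cells*, which are the $a^{1-2\eta}$-, $a^{1+2\eta}$- and $a^{7/4}$-cells. Let $\pi_1,\pi_2,\pi_3$ denote linear interpolation at their respective endpoints. By (10):

- $\bar S$ oscillates by $O(a^{1/2})$ on the closure of a small cell;
- $\pi_2\bar S$ has slope $O(a^{-1/2})$;
- $\pi_3\bar S$ has slope $O(a^{-3/4})$, and $\|\bar S-\pi_3\bar S\|=o(a)$.

For fixed $c\ge1$, call a block *$c$-bad* if $|S(y)-S(x)|>z$ for some endpoints $x<y\le x+ca$ of small cells, with $x$ in the closure of the block. There are $O(a^{6\eta})$ choices of $x,y$. By Fact 2, a block is $c$-bad with $P^*$-probability at most $a^{7\eta-\nu'/c}$.

These events are independent for blocks of the same parity, and a sum $X$ of independent indicators satisfies $P(X\ge2EX+t)\le e^{-t}$. So, outside a negligible event, for every $k$, any $k$ consecutive blocks include at most

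$$2ka^{7\eta-\nu'/c}+2(\log n)^2\tag{18}$$

that are $c$-bad.

Choose $f$ with $f(0)=f(n)=0$, $\|f\|\le a$ and $\mathrm{TV}(f-S)\le2W(a)+1$. Let $\mathcal B$ be the union of the $(1+\eta)$-bad blocks, and define

$$\phi=\pi_3(f-\bar S)+1_{\mathcal B}\,(\pi_2\bar S-\pi_1\bar S),\qquad Y=\bar S+\phi.$$

Then $Y(0)=Y(n)=0$ and $\|Y-\pi_3f\|=o(a)$. The function $\phi$ is continuous and oscillates by $O(a^{1/2})$ on each small cell. Each block of $\mathcal B$ adds $O(a^{1/2+4\eta})$ to its variation. By (10) and (18),

$$\begin{aligned}\mathrm{TV}(\phi)&\le2W(a)+1+na^{-3}+O\bigl(na^{-1/2+9\eta-\nu'/(1+\eta)}+a^{1/2+4\eta}(\log n)^2\bigr)\\&=2W(a)+o(na^{-1/2-\mu}).\end{aligned}\tag{19}$$

Here we used $\mu+4\eta<1$ and $a\le n^{1/2}\log n$.

Suppose that $0\le y-x\le ca$ and that every $c$-bad block meeting $(x,y]$ lies in $\mathcal B$. We claim that

$$|Y(y)-Y(x)|\le z+O(a^{1/2}).\tag{20}$$

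At a cost of $O(a^{1/2})$, we may shrink the interval until its endpoints are endpoints of small cells. It meets at most two blocks. The term $\pi_3(f-\bar S)$ contributes $O(a^{1/4})$. On the part of the interval in $\mathcal B\cup H$, the other terms contribute the increment of $\pi_2\bar S$, which is $O(a^{1/2})$. The remaining part is empty or an interval starting in a block that is not $c$-bad. There they contribute an increment of $S$ of size at most $z$. This proves (20).

It remains to turn $Y$ into a sample. The measure with distribution function $I+\bar S$ is $N$ off $H$ and Lebesgue measure on $H$. It gives each small cell $C$ mass at least $|C|-O(a^{1/2})$, which exceeds the absolute value of the increment $\phi(C)$ of $\phi$ over $C$. If $\phi(C)\ge0$, add this mass uniformly on $C$. Otherwise, scale the measure on $C$ down so as to remove mass $|\phi(C)|$. The resulting distribution function $\tilde N$ has finitely many jumps, each at most 1, and

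$$\tilde N(0)=0,\quad\tilde N(n)=n,\quad\|\tilde N-I-Y\|=O(a^{1/2}),\quad\mathrm{TV}(\tilde N-N)\le\mathrm{TV}(\phi)+na^{-3}.$$

For all but finitely many $t\in[0,1)$, the function $\lfloor\tilde N+t\rfloor$ is the counting function $N^V$ of a sample. Moreover, $N^V-N=\lfloor\tilde N-N+t\rfloor$. Apply the identity

$$\int_0^1\bigl|\lfloor y+t\rfloor-\lfloor x+t\rfloor\bigr|\,dt=|y-x|$$

along dyadic partitions. By monotone convergence, the average of $\mathrm{TV}(N^V-N)$ over $t$ is at most $\mathrm{TV}(\tilde N-N)$. Choose $t$ accordingly, and label the points so that unmoved observations keep their indices. Then

$$2d(V)\le\mathrm{TV}(\phi)+na^{-3},\qquad\|S^V-Y\|=O(a^{1/2}).\tag{21}$$

Together with (19), this gives (16). By (8), $\|I-q^V\|\le(1+\eta)a$. So (8), (20) and (21) yield $\|r^V\|\le z+O(a^{1/2})\le(2\nu a\log a)^{1/2}$. $\square$

**PROOF OF (17).** We add a narrow peak to the preceding construction. Take $\frac12<\mu<\nu'<\nu$, and require also that $9\eta<\nu'/(2+\lambda)$. Now $\bar S=S$ and $na^{-1/2-\mu}=o(a)$.

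The function $f_1=S+\pi_3(f-S)$ satisfies $W(\|f_1\|)\le W(a)+\frac12\le W(a-1)+\frac12$. By (9), $\|f_1\|\ge a-\frac32$. Hence $|\pi_3f(x_0)|=a-o(a)$ at some point $x_0$. Since $\pi_3f$ has slope $O(a^{-3/4})$ and vanishes at 0 and $n$, the interval $J=[x_0-2\lambda a^{3/2},x_0+2\lambda a^{3/2}]$ lies in $[0,n]$.

Add to $\phi$ the function

$$\pm\bigl(\lambda a-a^{-1/2}|x-x_0|\bigr)^+,$$

with the sign of $\pi_3f(x_0)$. Add to $\mathcal B$ all $(2+\lambda)$-bad blocks meeting $J$. Only $O(a^{1/2-2\eta})$ blocks meet $J$, so by (18) the bound (19) increases by at most

$$2\lambda a+O\bigl(a^{1+9\eta-\nu'/(2+\lambda)}+a^{1/2+4\eta}(\log n)^2\bigr)=2\lambda a+o(a).$$

The peak has slope $a^{-1/2}$, so (20) and (21) remain valid. This gives (17).

If $q^V(x)$ lies outside the support of the peak, then $|x-q^V(x)|\le(1+\eta)a$ by (8). Otherwise $|x-q^V(x)|\le(2+\lambda)a$ and both points lie in $J$. In either case (20) applies, and $\|r^V\|^2\le2\nu a\log a$ as before. $\square$

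**PROOF OF (2) AND (3).** By passing to subsequences, we may assume that $\log(m+1)/\log n\to\gamma\in[0,1]$, and that $m\ge n^{1/2}\log n$ holds either always or never. Put

$$b=\inf\{s:W(s)\le m\},\qquad\kappa=\min\bigl(1,\max(\tfrac12,\tfrac32-2\gamma)\bigr).$$

In the first case, $b\sim n/(4m)$ by (11). In the second, $b=n^{1/2+o(1)}$ by (12) and Fact 3. In both cases $b\to\infty$, $b\le\|S\|$, $W(b)=m$, and

$$L_n(m)\sim2\kappa\log b,\qquad m\le nb^{-1/2-\kappa+o(1)}.\tag{22}$$

Fix $0<\varepsilon<\frac12$. We have

$$W((1-\varepsilon)b)-m\ge nb^{-1-o(1)},\tag{23}$$

$$m-W((1+\varepsilon)b)\ge nb^{-1/2-\kappa-o(1)}\qquad\text{if }\gamma>\tfrac14.\tag{24}$$

In the first case these follow from (11). In the second, (9) shows that their left sides are at least $\varepsilon b$ and $\min(m,\varepsilon b)$, respectively.

Let $d(V)\le m$. By Fact 5, $\|S^V\|\ge b$. Take $a=\lfloor(1-2\varepsilon)b\rfloor$ and $0<\nu<\mu<\kappa$, and suppose that $\|r^V\|^2\le2\nu a\log a$. By (13) and (22), the hypothesis of (14) holds for any fixed $0<\delta<\kappa-\mu$. Thus

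$$m\ge W((1-\varepsilon)b)-na^{-1-\delta/6},$$

which contradicts (23) for large $n$. Letting $\varepsilon\downarrow0$ and $\nu\uparrow\kappa$, we obtain

$$n^{1/2}A_n(m)\ge b,\qquad nB_n(m)^2\ge(1-o(1))\,2\kappa b\log b.\tag{25}$$

Both bounds are asymptotically attained. If $\gamma>\frac14$, apply (16) with $a=\lceil(1+\varepsilon)b\rceil$ and $\kappa<\mu<\nu<1$. By (24), the resulting sample has $d(V)\le m$; now let $\varepsilon\downarrow0$ and $\nu\downarrow\kappa$. If $\gamma\le\frac14$, then $\kappa=1$, and $b\sim\|S\|$ because $\|S\|-m\le b\le\|S\|$. The original sample then attains (25), by the upper-bound half of (1).

Therefore $n^{1/2}A_n(m)\sim b$ and $nB_n(m)^2\sim bL_n(m)$. This proves (2) and (3). $\square$

**PROOF OF (4).** By (1), $\|r\|\sim(\|S\|\log n)^{1/2}=n^{1/4+o(1)}$. Taking $a=\lceil n^{1/2}\rceil$ in (10), we have, for all $x,y$,

$$|S(y)-S(x)|\le n^{1/100}(1+|y-x|)^{1/2}.\tag{26}$$

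Let $d(V)\le m=O(\|r\|)$ and $g=S^V-S$. By Fact 4, $|N(q^V(x))-N(q(x))|\le m+1$. So (26) gives $\|q^V-q\|\le n^{1/3}$. By (8) and (26), uniformly in $x$,

$$r^V(x)=r(x)+g(x)-g(q^V(x))+O(n^{1/5}).$$

Hence $\|r^V\|\le\|r\|+m+O(n^{1/5})$.

To attain this bound, choose $x$ with $|r(x)|\ge\|r\|-1$. By (8) and (26), the interval between $x$ and $q(x)$ has length between $n^{2/5}$ and $\|S\|+1$. Its middle third contains more than $m$ points of $N$, and so does the set at distance greater than $n^{1/3}$ from the interval. Moving $m$ points from one of these sets to the other makes $g(x)-g(q^V(x))$ equal to $m$ or to $-m$, as we please.

Since $\|S^V\|\sim\|S\|$ uniformly over $d(V)\le m$, we conclude that $\sup_{d(V)\le m}T(V)=1+m/\|r\|+o(1)$. This gives (4). $\square$

**PROOF OF (6).** Put $\lambda=1/(2\theta^2)-1$, so that $\theta^2(1+\lambda)=\frac12$. For $\lambda'>0$, let

$$\Psi(\lambda')=n^{1/2}K(\lambda',\alpha_n)=\inf_{0\le s\le\|S\|}\bigl(W(s)+\lambda's\bigr)=\inf_{s\ge0}\bigl(W(s)+\lambda's\bigr).$$

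By (7), $\Psi(\lambda')$ is of exact order $\|S\|$. Also, $\Psi(\lambda')/\Psi(\lambda)$ lies between 1 and $\lambda'/\lambda$.

First let $\lambda'>\lambda$. Choose an integer $a\le\|S\|+1$ with $W(a)+\lambda'a\le\Psi(\lambda')+O(1)$. By Fact 3 and (12), $a=n^{1/2+o(1)}$. Apply (17) with $\lambda'$ in place of $\lambda$ and with $\frac12<\nu<\min(1,\theta^2(1+\lambda'))$. The resulting sample satisfies

$$T(V)^2\le\frac\nu{1+\lambda'}+o(1)<\theta^2.$$

Hence $M_n(\theta)\le(1+o(1))\Psi(\lambda')$.

Next let $0<\lambda'<\lambda$, and take $V$ with $T(V)\le\theta$ and $d(V)=M_n(\theta)$. We now know that $d(V)=O(\|S\|)$. By Facts 3–5 and (12),

$$a=\lceil\|S^V\|/(1+\lambda')\rceil$$

satisfies $a=O(\|S\|)$ and $a=n^{1/2+o(1)}$. Choose $\theta^2(1+\lambda')<\nu<\mu<\frac12$. Then

$$\|r^V\|^2\le\theta^2\|S^V\|\log n\le2\nu a\log a.$$

By (13), $|\{|S^V|>a\}|\le na^{\mu-1/2+o(1)}$. So (15) applies, and it gives

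$$M_n(\theta)\ge W(a+\rho)+\lambda'(a+\rho)-o(a)\ge(1-o(1))\Psi(\lambda').$$

Letting $\lambda'$ tend to $\lambda$ from each side proves (6). $\square$

**PROOF OF (5).** Let $m=\lfloor n^\gamma\rfloor$ with $\frac14<\gamma<\frac12$. Then $\|S^V\|\sim\|S\|$ uniformly over $d(V)\le m$. By (2),

$$\inf_{d(V)\le m}T(V)\to(\tfrac32-2\gamma)^{1/2}.$$

This proves (5) for $2^{-1/2}<\theta<1$, and also the lower bound for $\theta=2^{-1/2}$. The upper bound for that value follows from $M_n(2^{-1/2})\le M_n(\frac12)$, (6) and Fact 3. $\square$

## REFERENCES

AHIDAR-COUTRIX, A. (2026). Bahadur–Kiefer theory for the sliced quantile process. arXiv:2612.23403.

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BILYK, D. and STEINERBERGER, S. (2025). Regularizing random points by deleting a few. arXiv:2501.13813.

DEHEUVELS, P. and MASON, D. M. (1990). Bahadur–Kiefer-type processes. *Ann. Probab.* **18** 669–697.

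DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, CA.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

EINMAHL, J. H. J. (1996). A short and elementary proof of the main Bahadur–Kiefer theorem. *Ann. Probab.* **24** 526–531.

KE, T. and AVELLA MEDINA, M. (2026). The threshold breakdown point. arXiv:2605.04317.

KIEFER, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 299–319. Cambridge Univ. Press.

ŁOCHOWSKI, R. M. and MIŁOŚ, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* **123** 446–474.

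SHORACK, G. R. (1982). Kiefer's theorem via the Hungarian construction. *Z. Wahrsch. Verw. Gebiete* **61** 369–373.

SMIRNOV, G. and VERSHYNIN, R. (2025). Improving discrepancy by moving a few points. arXiv:2503.04100.
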